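\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\uu}{\mathbf{u}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\add}{\mathbf{add}}
\newcommand{\hQ}{\widehat{Q}}

\title{Damped residual recursions for block Lanczos-type solvers:\\
residual gap bounds independent of the iteration history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The attainable accuracy of a block Lanczos-type solver is limited by the gap between its true and recursively updated residuals.
Aihara, Imakura, and Morikuni bounded this gap for the recursion formulas underlying block cross-interactive residual smoothing (Bl-CIRS).
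Their bound is proportional to the number of iterations and to the largest norms of the intermediate approximations and residuals.
We remove both dependences by reformulating the recursion in a way that changes nothing in exact arithmetic.
The analysis assumes binary floating point arithmetic with rounding to nearest and without overflow or underflow.
If each update is known before the multiplication by $A$, then every column of the gap has norm at most about $2(m+5)\uu(\|A\|\|\bm{x}_k\|+\|\bm{b}\|)$ at every iteration $k$, where $\uu$ is the unit roundoff and $m$ bounds the number of nonzero entries per row.
This requires no additional multiplication by $A$ and no assumption on conditioning or orthonormality, and the local errors of the recursion keep their usual first-order form.
If the coefficient is chosen after the multiplication, as in Bl-CIRS, we obtain a bound of the same type for direction matrices of bounded norm, using a number of additional products that is controlled by the path of the approximations.
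We show that deterministic schemes cannot avoid such products in the normwise error model.
An example in double precision shows that neither the number of iterations nor the largest approximation norm can be removed from the bound for unmodified Bl-CIRS.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy that iterative methods can attain for
\begin{align}
AX=B,\quad A\in\mathbb{R}^{n\times n},\quad B\in\mathbb{R}^{n\times s}, \label{eq:AXB}
\end{align}
where $A$ is sparse and nonsingular and no column of $B$ is zero.
We recall the known bound for the residual gap and the known remedies, and then describe our results.

\subsection{Block Lanczos-type solvers}

Methods such as block BiCG \cite{OLeary} and block BiCGSTAB \cite{EJS} treat all columns of \eqref{eq:AXB} together by short recurrences.
When their direction matrices are orthonormalized, a typical update of the approximation and the residual reads
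\begin{align}
X_{k+1}=X_k+\hQ_k\alpha_k^\square,\quad R_{k+1}=R_k-(A\hQ_k)\alpha_k^\square, \label{eq:rec}
\end{align}
with a computed Q-factor $\hQ_k\in\mathbb{R}^{n\times s}$ and a coefficient $\alpha_k^\square\in\mathbb{R}^{s\times s}$.

We write $\|\cdot\|$ for the Frobenius norm (the Euclidean norm for vectors), $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for entrywise absolute values.
The set of floating point numbers is $\mathbb{F}$, the unit roundoff is $\uu$, and $\gamma_j:=j\uu/(1-j\uu)$, where $j\uu<1$ is understood.
Each row of $A$ has at most $m$ nonzero entries.

\subsection{On the residual gap}

Rounding errors in \eqref{eq:rec} accumulate in the residual gap $G_{R_k}:=(B-AX_k)-R_k$, and the true residual stagnates at the level of this gap when $R_k$ tends to zero.
Greenbaum \cite{Greenbaum} analyzed the gap for $s=1$.
Aihara, Imakura, and Morikuni treated the block case, first for exactly orthonormal direction matrices \cite{AIM22} and then for computed ones.

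\begin{theorem}[{\cite[Theorem~4.1]{AIM24}}]\label{th:old}
Let $X_k$ and $R_k$ be computed by \eqref{eq:rec} from $X_0=O$, with each $\hQ_i$ obtained by Givens rotations or Householder transformations.
Under the smallness condition on $\uu$ in \cite[Lemma~4.1]{AIM24},
\begin{align}
\|G_{R_k}\|<\left(8\sqrt{s}\gamma_{m+3s}+\gamma_1\right)k\|A\|\max_{0<i\le k}\|X_i\|+k\gamma_1\max_{0<i\le k}\|R_i\|. \label{eq:old}
\end{align}
\end{theorem}

The bound grows with $k$, and a single large iterate affects it for the rest of the computation.
It also gives little information on a column that is much smaller than the others.
Consequently, it does not guarantee a small backward error when $R_k$ is small.

A small gap alone is easy to obtain, since one can evaluate $B-AX_k$ in every step.
However, Lanczos-type solvers rely on the recurrence for $R_k$, and their convergence in finite precision is affected by the \emph{local error}
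\begin{align}
F_k:=R_{k+1}-(R_k-A\tilde P_k), \label{eq:F}
\end{align}
where $\tilde P_k$ is the intended update, equal to $\hQ_k\alpha_k^\square$ in \eqref{eq:rec}; see \cite{TongYe,VY}.
For \eqref{eq:rec}, the local error is of order $\uu(\|A\|\|\tilde P_k\|+\|R_k\|)$ and decreases as the method converges.
With explicit residuals it is of order $\uu(\|A\|\|X_k\|+\|B\|)$ and need not decrease.
The task is therefore to keep both $G_{R_k}$ and $F_k$ small.

\subsection{Advances in residual smoothing and residual replacement}

Classical residual smoothing does not improve the attainable accuracy \cite{GR}.
Cross-interactive residual smoothing \cite{AKI}, together with its global version \cite{AIM22} and its block version Bl-CIRS \cite{AIM24}, feeds the smoothed sequence back into the solver.
The smoothed pair of Bl-CIRS obeys a recursion of the form \eqref{eq:rec} with nonincreasing residual norms, which controls the second maximum in \eqref{eq:old}.
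The factor $k$ remains, and the first maximum is argued to be moderate in generic cases \cite[section~2.3]{AIM24}.
A different reformulation aimed at the gap of block methods is given in \cite{TSK}.

The results closest to ours concern residual replacement.
Building on a strategy of Neumaier, Sleijpen and van der Vorst \cite{SV} combined groupwise updates with occasional explicit residuals.
Van der Vorst and Ye \cite{VY} selected the replacement steps by a running error bound, tolerating a relative perturbation $\epsilon$ of the residual, typically $\epsilon=\sqrt{\uu}$.
They obtained a gap of order $\uu\|A\|\|\bm{x}\|$ at termination.
Their analysis is of first order and requires the product of $\uu/\epsilon$, the condition number of $A$, and the number of steps after the last replacement to be small.
Replacement strategies have since been developed for $s$-step, pipelined, and block methods \cite{CD,Cools,Clark}.

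\subsection{Contributions}

Our approach is to remove a small fraction of the gap in each step, in proportion to the relative length of the step.
Let $\bm{x}_k$ and $\bm{b}$ be corresponding columns of $X_k$ and $B$.
Under the floating point assumptions of section~\ref{sec:models}, we prove the following.
\begin{itemize}
\item If $\tilde P_k$ is known before the multiplication by $A$, the corresponding column of the gap can be kept below $2\gamma_{m+5}(\|A\|\|\bm{x}_k\|+\|\bm{b}\|)$ for all $k$ and all updates, with no additional multiplication by $A$ (Theorem~\ref{th:main1}).
\item If $\alpha_k^\square$ is determined from $A\hQ_k$, as in Bl-CIRS, and $\|\hQ_k\|_2\le3/2$, the same holds with the constant $15\Lambda\sqrt{s}\gamma_{m+2s+3}$ at the price of some additional products (Theorem~\ref{th:main2}). The parameter $\Lambda\ge1$ trades accuracy for cost and must satisfy $\Lambda\sqrt{s}\gamma_{m+2s+3}\le1/100$.
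\item In the latter situation, deterministic schemes need additional products in the normwise error model (Theorem~\ref{th:lower}).
\end{itemize}
In both schemes, the local error obeys a bound of the same form as for \eqref{eq:rec}, apart from a larger constant (proportional to $\Lambda$ in the second scheme) and an explicit term of order $\uu^2$.
Unlike the result of \cite{VY}, these bounds hold at every iteration, neglect no higher-order terms, and involve neither $k$ nor the condition number.
Table~\ref{tab:comp} compares them with Theorem~\ref{th:old}.
Some reformulation is necessary, because unmodified Bl-CIRS can attain the first term of \eqref{eq:old} up to a constant (Proposition~\ref{pr:example}).

\begin{table}[t]
\centering
\caption{Orders of the residual gap bounds, omitting factors that depend only on $m$ and $s$.}\label{tab:comp}
\begin{tabular}{llll}\toprule
\bf Result & \bf Residual gap & \bf Columnwise & \bf Additional products\\ \midrule
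Theorem~\ref{th:old} & $k\uu\max_i(\|A\|\|X_i\|+\|R_i\|)$ & no & none\\
Theorem~\ref{th:main1} & $\uu(\|A\|\|X_k\|+\|B\|)$ & yes & none\\
Theorem~\ref{th:main2} & $\Lambda\uu(\|A\|\|X_k\|+\|B\|)$ & yes & see \eqref{eq:count}\\ \bottomrule
\end{tabular}
\end{table}

Several ingredients are known.
The algebraic identity behind \eqref{eq:damped} is used in stochastic optimization as implicit gradient transport \cite{IGT}, where weights prescribed in advance average out random noise.
Compensated summation goes back to Kahan \cite{Kahan}, and triggering an explicit residual by a running error bound follows \cite{VY}.
What we add is the choice of the weight from the step length, the gradual transfer of a measured gap, and the resulting worst-case bounds.

\subsection{Organization}

Section~\ref{sec:scheme} derives the two schemes, and section~\ref{sec:example} gives the example for unmodified Bl-CIRS.
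The main theorems are stated and proved in section~\ref{sec:analysis}, and section~\ref{sec:conclusion} concludes.
The appendices contain a componentwise version and a refinement of Theorem~\ref{th:old} for the unchanged recursion.

\section{Damped residual recursions}\label{sec:scheme}

Both schemes act on each column separately.
Bold letters $\bm{x}_k,\bm{r}_k,\bm{b},\bm{p}_k,\bm{\alpha}_k,\bm{g}_k,\bm{f}_k$ denote the columns, with one fixed index, of $X_k,R_k,B,\tilde P_k,\alpha_k^\square,G_{R_k},F_k$.
We fix a number $a\ge\|\,|A|\,\|_2$, for instance $a=\|A\|$ or $a=(\|A\|_1\|A\|_\infty)^{1/2}$, and set
\begin{align*}
\phi_k:=a\|\bm{x}_k\|+\|\bm{b}\|>0 .
\end{align*}

\subsection{Underlying scheme}

Let $\bm{x}_{k+1}=\bm{x}_k+\bm{p}_k$.
For $\theta_k\in[0,1]$ and $\bar\theta_k:=1-\theta_k$, consider a convex combination of the recursive and the explicit residual:
\begin{align}
\begin{split}
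\bm{r}_{k+1}&=\bar\theta_k(\bm{r}_k-A\bm{p}_k)+\theta_k(\bm{b}-A\bm{x}_{k+1})\\
&=(\bar\theta_k\bm{r}_k+\theta_k\bm{b})-A(\bar\theta_k\bm{p}_k+\theta_k\bm{x}_{k+1}).
\end{split}\label{eq:damped}
\end{align}
The second form needs only one product with $A$.
In exact arithmetic the result does not depend on $\theta_k$, whereas a gap already present in $\bm{r}_k$ is multiplied by $\bar\theta_k$.

The weight is determined by a measure $\ell_k\ge2\uu\phi_k$ of the length of the step.
We call $\theta_k\in[0,1]$ \emph{admissible} if it is an integer multiple of $\uu$ and
\begin{align}
\min\{1,\,4\ell_k/\phi_k\}\le\theta_k\le6\ell_k/\phi_k. \label{eq:adm}
\end{align}
Then $\theta_k$ and $\bar\theta_k$ both belong to $\mathbb{F}$.
Rough norms suffice to find such a weight: evaluate $5\ell_k/\phi_k$ with a relative error of at most $10\%$, cap it at one, and round it to the nearest multiple of $\uu$.
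For \eqref{eq:damped} we take
\begin{align}
\ell_k:=a\|\bm{p}_k\|+\|\bm{r}_k\|+2\uu\phi_k. \label{eq:ell1}
\end{align}

An ordinary addition $\bm{x}_k+\bm{p}_k$ can commit an error of order $\uu\|\bm{x}_k\|$ even for a short step.
We therefore use compensated summation, writing $(\bm{x}',\bm{z}')=\add(\bm{x},\bm{z},\bm{p})$ for
\begin{align}
\bm{y}=\fl(\bm{z}+\bm{p}),\quad \bm{x}'=\fl(\bm{x}+\bm{y}),\quad \bm{z}'=\bm{x}+\bm{y}-\bm{x}', \label{eq:add}
\end{align}
where $\fl(\cdot)$ denotes a computed result.
The entries of $\bm{z}'$ belong to $\mathbb{F}$, and the TwoSum algorithm obtains them exactly in working precision \cite[section~4.2.2]{Knuth}.
The resulting Algorithm~\ref{alg:1} needs $O(ns)$ operations per step besides its single multiplication by $A$.

\begin{algorithm}[t]
\caption{Damped residual recursion.}\label{alg:1}
\begin{algorithmic}[1]
\STATE Given $X_0$, compute $R_0=B-AX_0$ and set $Z_0:=O$.
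\FOR{$k=0,1,2,\dots$}
\STATE Receive the update $\tilde P_k$ from the solver.
\STATE $(X_{k+1},Z_{k+1})=\add(X_k,Z_k,\tilde P_k)$
\STATE Form the diagonal matrix $\Theta_k$ of admissible weights for \eqref{eq:ell1}, one per column.
\STATE $W_k=\tilde P_k(I_s-\Theta_k)+X_{k+1}\Theta_k$
\STATE $R_{k+1}=[R_k(I_s-\Theta_k)+B\Theta_k]-AW_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Coefficients determined after the multiplication}

Formula \eqref{eq:damped} is not available at the same cost if $\alpha_k^\square$ is computed from $A\hQ_k$.
In this case we occasionally measure the gap by an explicit residual, which we call a \emph{refresh}.
The measured gap is stored in a vector $\bm{d}_k$, and each later step moves the part $\theta_k\bm{d}_k$ into the residual.
For a parameter $\Lambda\ge1$, the step length is now
\begin{align}
\ell_k:=2a\|\bm{\alpha}_k\|+50\Lambda\uu\phi_k. \label{eq:ell2}
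\end{align}
Let $L'$ be the sum of the lengths since the last refresh, including the current one.
The rule is
\begin{align}
\text{refresh if } L'>2\Lambda\phi_{k+1},\qquad \text{do not refresh if } L'\le\Lambda\phi_{k+1}, \label{eq:rule}
\end{align}
and either decision is allowed in between.
Algorithm~\ref{alg:2} gives the details.
In exact arithmetic $\bm{z}_k=\bm{t}_k=\bm{d}_k=\bm{0}$, so it reduces to \eqref{eq:rec}.

In the analysis, $\phi_k$, $\ell_k$, $L_k$, and $L'$ are exact functions of the computed vectors.
They enter the algorithm only through \eqref{eq:adm} and \eqref{eq:rule}, whose margins allow them to be evaluated approximately.
In particular, the second term of \eqref{eq:ell2} ensures $\uu L_k\le\ell_k/25$, so short steps are not lost in forming $L'$.

\begin{algorithm}[t]
\caption{Damped form of \eqref{eq:rec} with a stored gap.}\label{alg:2}
\begin{algorithmic}[1]
\STATE Given $X_0$, compute $R_0=B-AX_0$. For each column, set $\bm{z}_0=\bm{t}_0=\bm{d}_0:=\bm{0}$ and $L_0:=0$.
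\FOR{$k=0,1,2,\dots$}
\STATE Receive $\hQ_k$, return $U_k=A\hQ_k$, and receive $\alpha_k^\square$.
\FOR{each column}
\STATE Choose an admissible $\theta_k$ for \eqref{eq:ell2}.
\STATE $(\bm{x}_{k+1},\bm{z}_{k+1})=\add(\bm{x}_k,\bm{z}_k,\hQ_k\bm{\alpha}_k)$
\STATE $(\bm{r}',\bm{t}')=\add(\bm{r}_k,\bm{t}_k,\theta_k\bm{d}_k-U_k\bm{\alpha}_k),\quad \bm{d}'=\bar\theta_k\bm{d}_k,\quad L'=L_k+\ell_k$
\IF{no refresh is made under \eqref{eq:rule}}
\STATE $(\bm{r}_{k+1},\bm{t}_{k+1},\bm{d}_{k+1},L_{k+1})=(\bm{r}',\,\bm{t}',\,\bm{d}',\,L')$
\ELSIF{$\theta_k<1$}
\STATE $(\bm{r}_{k+1},\bm{t}_{k+1},\bm{d}_{k+1},L_{k+1})=(\bm{r}',\,\bm{t}',\,(\bm{b}-A\bm{x}_{k+1})-\bm{r}',\,0)$
\ELSE
\STATE $(\bm{r}_{k+1},\bm{t}_{k+1},\bm{d}_{k+1},L_{k+1})=(\bm{b}-A\bm{x}_{k+1},\,\bm{0},\,\bm{0},\,0)$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Use in Bl-CIRS and in a specific Lanczos-type solver}\label{sec:use}

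Bl-CIRS \cite[Algorithm~2]{AIM24} starts from $Y_0=X_0$, $S_0=R_0$, and zero matrices $\tilde Q_0,\tilde\xi_0,\tilde\eta_0^\square$.
Given an update $\tilde P_k$ of the primary method, it computes
\begin{align}
\begin{split}
&[\tilde Q_{k+1},\tilde\xi_{k+1}]=\mathbf{qr}\bigl(\tilde Q_k(\tilde\xi_k-\tilde\eta_k^\square)+\tilde P_k\bigr),\quad \tilde U_{k+1}=A\tilde Q_{k+1},\\
&\tilde\eta_{k+1}^\square=(\tilde U_{k+1}^\top\tilde U_{k+1})^{-1}(\tilde U_{k+1}^\top S_k),\\
&Y_{k+1}=Y_k+\tilde Q_{k+1}\tilde\eta_{k+1}^\square,\quad S_{k+1}=S_k-\tilde U_{k+1}\tilde\eta_{k+1}^\square,
\end{split}\label{eq:cirs}
\end{align}
where $\mathbf{qr}$ is the thin QR decomposition.
We obtain \emph{damped Bl-CIRS} by performing the last line with Algorithm~\ref{alg:2}, taking $\hQ_k=\tilde Q_{k+1}$ and $\alpha_k^\square=\tilde\eta_{k+1}^\square$.
In exact arithmetic it produces the same smoothed sequences as Bl-CIRS.

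If smoothing is wanted only for the sake of accuracy, Algorithm~\ref{alg:1} can take its place.
In the block BiCGSTAB method of \cite[Algorithm~3]{AIM24}, lines 8--12 form the update $\tilde P=\omega R'+Q\alpha$ and produce the new pair $(X',R')$ with one multiplication by $A$.
One step of Algorithm~\ref{alg:1}, initialized with $(X',R')=(X_0,R_0)$, does the same, and the stopping test is then applied to $R'$.
The solver still uses two multiplications by $A$ per iteration and saves one of its two QR decompositions, although its residual norms are no longer monotone.

\section{A numerical example}\label{sec:example}

The following example can be checked by hand.
Its primary updates are chosen for the purpose, as Theorem~\ref{th:old} permits, and are not generated by a particular Krylov solver.

\begin{proposition}\label{pr:example}
In IEEE double precision there is a system with $n=6$, $s=1$, and $m=3$ with the following property.
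For each even $k$ with $4\le k\le2^{29}$, there are primary updates for which \eqref{eq:cirs}, with $\mathbf{qr}$ performed by normalization, yields $S_k=O$ and
\begin{align*}
\|B-AY_k\|\ge\frac{k\uu}{128}\|A\|\max_{0<i\le k}\|Y_i\|,\qquad
\|B-AY_k\|\ge2^{20}k\uu\,(\|A\|\|Y_k\|+\|B\|).
\end{align*}
\end{proposition}

\begin{proof}
Let $\epsilon:=2^{-28}$, so that $\epsilon^2=\uu/8$, and let $\bm{e}_j$ be the $j$th unit vector.
Take $X_0=O$ and
\begin{align*}
A=\begin{bmatrix}
1&-1&0&0&-1&0\\ 0&1&-1&0&0&0\\ 0&0&1&-1&0&0\\ 0&0&0&2\epsilon&0&1\\ 0&0&0&0&\epsilon&1\\ 0&0&0&0&0&1
\end{bmatrix},\quad
B=A\bm{e}_6=\bm{e}_4+\bm{e}_5+\bm{e}_6,\quad \bm{c}:=\frac12\sum_{j=1}^4\bm{e}_j.
\end{align*}
Write $k=2N+2$.
Perform step (a) below, then the pair (b), (c) $N$ times, and finally (d).
The table lists the computed quantities.
\begin{center}
\begin{tabular}{cccccc}\toprule
 & $\tilde P$ & $\tilde Q$ & $\tilde U$ & $\tilde\xi=\tilde\eta^\square$ & new $S$\\ \midrule
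(a) & $\bm{c}/\epsilon$ & $\bm{c}$ & $\epsilon\bm{e}_4$ & $1/\epsilon$ & $\bm{e}_5+\bm{e}_6$\\
(b) & $\epsilon\bm{e}_5$ & $\bm{e}_5$ & $-\bm{e}_1+\epsilon\bm{e}_5$ & $\epsilon$ & $\epsilon\bm{e}_1+\bm{e}_5+\bm{e}_6$\\
(c) & $\epsilon\bm{e}_1$ & $\bm{e}_1$ & $\bm{e}_1$ & $\epsilon$ & $\bm{e}_5+\bm{e}_6$\\
(d) & $\bm{e}_6-\bm{c}/\epsilon$ & $\epsilon\bm{e}_6-\bm{c}$ & $\epsilon(\bm{e}_5+\bm{e}_6)$ & $1/\epsilon$ & $\bm{0}$\\ \bottomrule
\end{tabular}
\end{center}
Since $\tilde\xi=\tilde\eta^\square$ in each step, the next vector to be normalized is always $\tilde P$ itself.
Rounding occurs in only three places.
In (b), $\fl(1\pm\epsilon^2)=1$.
In (c), the first entry of $Y$ is $\fl(2^{27}+2^{-28})=2^{27}$, so the update is lost.
In (d), the squared norm $2^{56}+1$ is computed as $2^{56}$.

Hence $Y_k=\bm{e}_6+N\epsilon\bm{e}_5$, and
\begin{align*}
\|B-AY_k\|=N\epsilon\|A\bm{e}_5\|\ge N\epsilon\ge k\epsilon/4=2^{23}k\uu .
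\end{align*}
Because $N\epsilon\le1$ and $\|A\|<3.2$, we have $\|A\|\max_i\|Y_i\|<2^{30}$ and $\|A\|\|Y_k\|+\|B\|<8$.
\end{proof}

A Householder transformation gives the same vectors $\tilde Q$ up to sign when the Q-factor of $\bm{v}$ is evaluated as $\bm{e}_1-(\beta w_1)\bm{w}$, where $\bm{w}=\bm{v}+\sigma\bm{e}_1$, $\sigma=\pm\|\bm{v}\|$ with $\sigma v_1\ge0$, and $\beta=1/(\sigma w_1)$.
This follows from $\fl(3\,\fl(1/3))=1$.
Thus no sharper analysis of \eqref{eq:rec} can remove $k$ or the first maximum from \eqref{eq:old}.

\section{Rounding error analysis for the residual gap}\label{sec:analysis}

We begin with the two main results.
Both are understood under the assumptions of section~\ref{sec:models} and are proved in section~\ref{sec:proofs}.

\begin{theorem}\label{th:main1}
Assume that $(m+5)\uu\le1/2$.
Let Algorithm~\ref{alg:1} be run in floating point arithmetic with arbitrary $X_0,\tilde P_0,\tilde P_1,\ldots\in\mathbb{F}^{n\times s}$.
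Then, for every $k\ge0$ and every column,
\begin{align}
\|\bm{g}_k\|&\le2\gamma_{m+5}\,(a\|\bm{x}_k\|+\|\bm{b}\|), \label{eq:gap1}\\
\|\bm{f}_k\|&\le21\gamma_{m+4}\,(a\|\bm{p}_k\|+\|\bm{r}_k\|+2\uu\phi_k). \label{eq:loc1}
\end{align}
\end{theorem}

\begin{theorem}\label{th:main2}
Let $\mu:=\sqrt{s}\gamma_{m+2s+3}$, and assume that $\Lambda\ge1$ and $\Lambda\mu\le1/100$.
Let Algorithm~\ref{alg:2} be run in floating point arithmetic with arbitrary $X_0,\hQ_i\in\mathbb{F}^{n\times s}$ and $\alpha_i^\square\in\mathbb{F}^{s\times s}$ such that $\|\hQ_i\|_2\le3/2$.
Then, for every $k\ge0$ and every column, with $\ell_k$ as in \eqref{eq:ell2},
\begin{align}
\|\bm{g}_k\|&\le15\Lambda\mu\,(a\|\bm{x}_k\|+\|\bm{b}\|), \label{eq:gap2}\\
\|\bm{f}_k\|&\le92\Lambda\mu\ell_k+\uu(\|\bm{r}_k\|+\|\bm{r}_{k+1}\|). \label{eq:loc2}
\end{align}
The number $N_k\le k$ of refreshes of this column in the first $k$ steps, each costing one matrix--vector product, satisfies
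\begin{align}
N_k\le\frac{2}{\Lambda}\sum_{i<k}\frac{\ell_i}{\phi_i}+\sum_{i<k}\max\Bigl\{0,\log_2\frac{\phi_i}{\phi_{i+1}}\Bigr\}. \label{eq:count}
\end{align}
Moreover, $N_k=0$ if $\sum_{i<j}\ell_i\le\Lambda\phi_j$ for all $j\le k$.
\end{theorem}

Taking $a=\|A\|$ and combining the columns by the triangle inequality gives
\begin{align*}
\|G_{R_k}\|\le C\,(\|A\|\|X_k\|+\|B\|),\qquad C=2\gamma_{m+5}\ \text{ or }\ C=15\Lambda\mu,
\end{align*}
in place of \eqref{eq:old}.
By the Rigal--Gaches theorem \cite[Theorem~7.1]{Higham}, $\|\bm{b}-A\bm{x}_k\|/\phi_k$ is the normwise backward error of $\bm{x}_k$, with perturbations of $A$ measured relative to $a$.
Therefore, every column that passes the test $\|\bm{r}_k\|\le\mathit{tol}\cdot\phi_k$ has backward error at most $\mathit{tol}+C$, whatever happened in earlier iterations.

The condition on $\hQ_i$ holds in the setting of Theorem~\ref{th:old}.
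There, $\hQ_i$ is within $\sqrt{s}\,\rho/(1-\rho)$ of a column-orthonormal matrix, for a number $\rho$ with $(\sqrt{s}+1)\rho<1/2$ \cite[section~4.1 and Lemma~4.1]{AIM24}.
This distance is less than $1/2$, so the singular values of $\hQ_i$ lie in $[1/2,3/2]$ and $\|\bm{\alpha}_i\|\le2\|\hQ_i\bm{\alpha}_i\|$.
In particular, Theorem~\ref{th:main2} covers the pair $(Y_k,S_k)$ of damped Bl-CIRS.
Its last assertion says that no additional product is used while the accumulated step length stays below $\Lambda\phi_j$.

\subsection{Error models}\label{sec:models}

We assume binary arithmetic with rounding to nearest, no overflow or underflow, and entries of $A$ and $B$ in $\mathbb{F}$.
The error of each operation is then at most $\uu$ times the modulus of the exact result, and also at most $\uu$ times that of the rounded result.
We use the standard bounds \cite[chapters~2 and~3]{Higham}
\begin{align*}
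|\fl(A\bm{w})-A\bm{w}|\le\gamma_m|A||\bm{w}|,\quad
|\fl(Q\bm{\alpha})-Q\bm{\alpha}|\le\gamma_s|Q||\bm{\alpha}|,\quad
\gamma_i+\gamma_j+\gamma_i\gamma_j\le\gamma_{i+j},
\end{align*}
where $Q$ has $s$ columns.
In particular,
\begin{align}
\|\fl(\bm{b}-A\bm{x}_k)-(\bm{b}-A\bm{x}_k)\|\le\gamma_{m+1}\phi_k. \label{eq:explicit}
\end{align}

If $|\bm{z}|\le\uu|\bm{x}|$, the output of \eqref{eq:add} satisfies
\begin{align}
&|\bm{z}'|\le\uu|\bm{x}'|,\qquad |(\bm{x}'+\bm{z}')-(\bm{x}+\bm{z}+\bm{p})|\le\uu|\bm{p}|+\uu^2|\bm{x}|, \label{eq:add1}\\
&|\bm{x}'-\bm{x}|\le(1+\uu)|\bm{y}|+\uu|\bm{x}|\le(1+\uu)^2(|\bm{p}|+2\uu|\bm{x}|). \label{eq:add2}
\end{align}
The second bound in \eqref{eq:add1} holds because the only error in $\bm{x}'+\bm{z}'$ is the one committed in $\bm{y}$.
It follows that $|\bm{z}_k|\le\uu|\bm{x}_k|$ and $|\bm{t}_k|\le\uu|\bm{r}_k|$ throughout.

\subsection{Local errors in the damped formulas}

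When a single step is considered, we omit the index $k$ and mark the index $k+1$ by a superscript $+$.

\begin{lemma}\label{lm:1}
In the setting of Theorem~\ref{th:main1}, let $\gamma:=\gamma_{m+4}$ and $\bm{h}:=\bm{b}-A(\bm{x}+\bm{z})-\bm{r}$.
Then
\begin{align*}
|\phi^+-\phi|\le\tfrac32\ell,\qquad
\|\bm{h}^+-\bar\theta\bm{h}\|\le\gamma(\bar\theta\ell+\theta\phi^+),\qquad
\|\bm{f}-\theta\bm{h}\|\le\gamma(\ell+\theta\phi^+).
\end{align*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:add2}, \eqref{eq:ell1}, and $(1+\uu)^2\le3/2$.
By \eqref{eq:add1},
\begin{align*}
\bm{x}^++\bm{z}^+=\bm{x}+\bm{z}+\bm{p}+\bm{\delta}_x,\qquad \|A\bm{\delta}_x\|\le\uu\ell,\qquad \|A\bm{z}^+\|\le\uu\phi^+.
\end{align*}
In lines 6 and 7 of Algorithm~\ref{alg:1}, each of the four terms is scaled and then passes through two additions, and two of the terms also pass through the product with $A$.
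Therefore,
\begin{align*}
\bm{r}^+&=\bar\theta(\bm{r}-A\bm{p})+\theta(\bm{b}-A\bm{x}^+)+\bm{\delta}_r,\\
|\bm{\delta}_r|&\le\gamma_3(\bar\theta|\bm{r}|+\theta|\bm{b}|)+\gamma_{m+3}|A|(\bar\theta|\bm{p}|+\theta|\bm{x}^+|),
\end{align*}
and hence $\|\bm{\delta}_r\|\le\gamma_{m+3}(\bar\theta\ell+\theta\phi^+)$.
Substitution into the definitions of $\bm{h}^+$ and $\bm{f}$ gives
\begin{align*}
\bm{h}^+=\bar\theta(\bm{h}-A\bm{\delta}_x)-\theta A\bm{z}^+-\bm{\delta}_r,\qquad
\bm{f}=\theta(\bm{h}-A\bm{\delta}_x+A\bm{z}^+)+\bm{\delta}_r.
\end{align*}
The other two bounds now follow from $\gamma_{m+3}+\uu\le\gamma$.
\end{proof}

\begin{lemma}\label{lm:2}
In the setting of Theorem~\ref{th:main2}, suppose that $\|\bm{r}\|\le2\phi$ and $\|\bm{d}\|\le13\Lambda\mu\phi$.
Then $|\phi^+-\phi|\le\ell$, and lines 6 and 7 of Algorithm~\ref{alg:2} give
\begin{align*}
\bm{x}^++\bm{z}^+&=\bm{x}+\bm{z}+\hQ\bm{\alpha}+\bm{\delta}_x,\\
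\bm{r}'+\bm{t}'&=\bm{r}+\bm{t}-A\hQ\bm{\alpha}+\theta\bm{d}+\bm{\delta}_r,\qquad
\bm{d}'=\bar\theta\bm{d}+\bm{\delta}_d,
\end{align*}
where $a\|\bm{\delta}_x\|+\|\bm{\delta}_r\|+\|\bm{\delta}_d\|\le\mu\ell$.
\end{lemma}

\begin{proof}
Note that $6\uu\le\mu\le1/100$.
We have $\|\,|\hQ||\bm{\alpha}|\,\|\le\frac32\sqrt{s}\|\bm{\alpha}\|$, and thus $\|\fl(\hQ\bm{\alpha})\|\le\frac32(1+\mu)\|\bm{\alpha}\|$.
Together with \eqref{eq:add2} and \eqref{eq:ell2}, this yields $|\phi^+-\phi|\le\ell$.
The error models and \eqref{eq:add1} give
\begin{align*}
|\bm{\delta}_x|&\le\gamma_{s+1}|\hQ||\bm{\alpha}|+\uu^2|\bm{x}|,\qquad |\bm{\delta}_d|\le\uu\bar\theta|\bm{d}|,\\
|\bm{\delta}_r|&\le\gamma_{m+s+2}|A||\hQ||\bm{\alpha}|+\gamma_3\theta|\bm{d}|+\uu^2|\bm{r}|.
\end{align*}
Using $3\uu\le\mu$ and $13\gamma_3\le40\uu$, we conclude that
\begin{align*}
a\|\bm{\delta}_x\|+\|\bm{\delta}_r\|+\|\bm{\delta}_d\|
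\le\tfrac32\mu a\|\bm{\alpha}\|+3\uu^2\phi+13\gamma_3\Lambda\mu\phi
\le\mu\left(\tfrac32a\|\bm{\alpha}\|+41\Lambda\uu\phi\right)\le\mu\ell.
\end{align*}
\end{proof}

\subsection{Bounds for the residual gap}\label{sec:proofs}

In both proofs, the damping has to compensate for the new rounding errors and for a possible decrease of $\phi$.
Each of these is bounded in proportion to $\ell$, which explains the choice \eqref{eq:adm}.

\begin{proof}[Proof of Theorem~\ref{th:main1}]
With the notation of Lemma~\ref{lm:1}, we show by induction that $\|\bm{h}_k\|\le2\gamma\phi_k$.
For $k=0$ this follows from \eqref{eq:explicit}.
If it holds at the current step, then $\|\bm{h}\|\le\gamma(2\phi^++3\ell)$, and the lemma gives
\begin{align*}
\|\bm{h}^+\|\le\gamma\left[\bar\theta(2\phi^++4\ell)+\theta\phi^+\right]
=2\gamma\phi^++\gamma(4\bar\theta\ell-\theta\phi^+).
\end{align*}
The last term is nonpositive if $\theta=1$.
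If $\theta<1$, then $\theta\phi\ge4\ell$ by \eqref{eq:adm}.
In that case $\phi^+\ge\phi-\frac32\ell\ge\bar\theta\phi$, so $\theta\phi^+\ge\bar\theta\theta\phi\ge4\bar\theta\ell$, and the last term is again nonpositive.
This completes the induction.

Since $\bm{g}=\bm{h}+A\bm{z}$, we obtain $\|\bm{g}\|\le(2\gamma+\uu)\phi\le2\gamma_{m+5}\phi$.
Finally, Lemma~\ref{lm:1} and $\theta\phi\le6\ell$ give
\begin{align*}
\|\bm{f}\|\le2\gamma\theta\phi+\gamma\left(\ell+\theta\phi+\tfrac32\ell\right)\le21\gamma\ell.
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main2}]
Let $\bm{h}:=\bm{b}-A(\bm{x}+\bm{z})-(\bm{r}+\bm{t})-\bm{d}$, which is the part of the gap unknown to the algorithm.
We prove by induction that
\begin{align}
\text{(i) } L\le2\Lambda\phi,\qquad
\text{(ii) } \|\bm{h}\|\le\mu(\phi+2L),\qquad
\text{(iii) } \|\bm{d}\|+4\mu L\le13\Lambda\mu\phi. \label{eq:inv}
\end{align}
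Conditions (ii) and (iii) imply, in turn,
\begin{align}
\|\bm{h}+\bm{d}\|\le14\Lambda\mu\phi,\qquad \|\bm{r}\|\le2\phi,\qquad \|\bm{b}-A\bm{x}-\bm{r}\|\le15\Lambda\mu\phi. \label{eq:cons}
\end{align}
Indeed, the second bound follows from $(1-\uu)\|\bm{r}\|\le\|\bm{r}+\bm{t}\|\le(1+\uu+14\Lambda\mu)\phi$.
The third follows from $\bm{b}-A\bm{x}-\bm{r}=\bm{h}+\bm{d}+A\bm{z}+\bm{t}$ and $3\uu\le\mu$.
Thus \eqref{eq:inv} proves \eqref{eq:gap2}.

For $k=0$, \eqref{eq:inv} follows from \eqref{eq:explicit}.
Assume it at the current step, so that Lemma~\ref{lm:2} applies.
The vector $\bm{h}':=\bm{b}-A(\bm{x}^++\bm{z}^+)-(\bm{r}'+\bm{t}')-\bm{d}'$ equals $\bm{h}-A\bm{\delta}_x-\bm{\delta}_r-\bm{\delta}_d$, whence
\begin{align}
\|\bm{h}'\|\le\mu(\phi+2L+\ell)\le\mu(\phi^++2L'). \label{eq:hp}
\end{align}
If $\theta<1$, then $\theta\phi\ge4\ell$, and (i) and (iii) give
\begin{align}
\begin{split}
\|\bm{d}'\|+4\mu L'&\le\bar\theta(\|\bm{d}\|+4\mu L)+4\theta\mu L+5\mu\ell
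\le\mu(13\Lambda\phi-5\Lambda\theta\phi+5\ell)\\
&\le\mu(13\Lambda\phi^++13\Lambda\ell-20\Lambda\ell+5\ell)\le13\Lambda\mu\phi^+.
\end{split}\label{eq:dp}
\end{align}
We now consider the three branches of the algorithm.

\emph{No refresh.}
Condition (i) at the next step follows from \eqref{eq:rule}, and (ii) from \eqref{eq:hp}.
Condition (iii) is \eqref{eq:dp} if $\theta<1$.
If $\theta=1$, it follows from $\bm{d}'=\bm{0}$ and $4\mu L'\le8\Lambda\mu\phi^+$.

\emph{Refresh with $\theta<1$.}
Here $L^+=0$, so (i) holds.
By \eqref{eq:hp} and \eqref{eq:dp}, the bounds \eqref{eq:cons} apply to $\bm{x}^+$ and the primed quantities.
Hence $\|\bm{t}'\|\le2\uu\phi^+$, and by \eqref{eq:explicit},
\begin{align*}
\bm{d}^+=\bm{b}-A\bm{x}^+-\bm{r}'+\bm{\delta},\qquad
\|\bm{\delta}\|\le\left[\gamma_{m+1}+\uu(15\Lambda\mu+\gamma_{m+1})\right]\phi^+\le(\gamma_{m+1}+\uu)\phi^+.
\end{align*}
Therefore, $\bm{h}^+=-A\bm{z}^+-\bm{t}'-\bm{\delta}$ has norm at most $(\gamma_{m+1}+4\uu)\phi^+\le\mu\phi^+$, which is (ii).
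Moreover, $\bm{d}^+=\bm{d}'+\bm{h}'-\bm{h}^+$, and $L'>\Lambda\phi^+\ge\phi^+$ by \eqref{eq:rule}.
Thus
\begin{align*}
\|\bm{d}^+\|\le\|\bm{d}'\|+2\mu\phi^++2\mu L'\le\|\bm{d}'\|+4\mu L',
\end{align*}
and (iii) follows from \eqref{eq:dp}.

\emph{Refresh with $\theta=1$.}
Here $\bm{d}^+=\bm{0}$, $L^+=0$, and $\|\bm{h}^+\|\le(\gamma_{m+1}+\uu)\phi^+\le\mu\phi^+$.
This completes the induction.

Next we bound the local error.
In the first two branches, $\bm{f}=\theta\bm{d}+\bm{\delta}_r+\bm{t}-\bm{t}^+$ and $\|\theta\bm{d}\|\le13\Lambda\mu\theta\phi\le78\Lambda\mu\ell$, which gives \eqref{eq:loc2}.
In the third branch, $\bm{f}=(\bm{h}+\bm{d})-\bm{h}^+-A\bm{\delta}_x+\bm{t}$.
Since $\theta=1$, \eqref{eq:adm} implies $\phi\le6\ell$ and $\phi^+\le7\ell$.
Hence $\|\bm{f}\|\le(84\Lambda+8)\mu\ell+\uu\|\bm{r}\|$, and \eqref{eq:loc2} holds again.

It remains to count the refreshes.
Suppose that one is made in the step producing $\bm{x}_j$, and let $\bm{x}_{j'}$ be the approximation at the preceding refresh, with $j'=0$ if there is none.
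By \eqref{eq:rule},
\begin{align}
\sum_{j'\le i<j}\ell_i>\Lambda\phi_j. \label{eq:window}
\end{align}
This proves the last assertion of the theorem.
If $\phi_i\le2\phi_j$ for all $j'\le i<j$, these indices contribute more than one to the first term of \eqref{eq:count}.
Otherwise, they contribute more than one to the second term.
The index ranges of different refreshes are disjoint, so \eqref{eq:count} follows.
\end{proof}

\subsection{Necessity of additional products}

We now show that the difference in cost between the two theorems is inherent when only a normwise error bound for products with $A$ is available, as in the analysis of \cite{AIM24}.
Let $s=1$, $\bm{x}_0=\bm{0}$, $\|\bm{b}\|=1$, and $\varepsilon>0$.
A \emph{scheme} is a deterministic procedure that computes exactly but accesses $A$ only through products: for a chosen $\bm{w}\ne\bm{0}$, it obtains some vector within $\varepsilon\|\bm{w}\|$ of $A\bm{w}$.
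In step $i$ it receives a unit vector $\bm{q}_i$ and returns a vector $\bm{v}_i$.
It then receives $\alpha_i$ and returns $\bm{r}_{i+1}$.
With $\bm{x}_{i+1}:=\bm{x}_i+\bm{q}_i\alpha_i$, we call the scheme \emph{$K$-accurate} if
\begin{align*}
\|\bm{v}_i-A\bm{q}_i\|\le K\varepsilon,\qquad
\|\bm{b}-A\bm{x}_{i+1}-\bm{r}_{i+1}\|\le K\varepsilon(\|\bm{x}_{i+1}\|+1)
\end{align*}
for all inputs, all nonsingular $A$ with $\|\,|A|\,\|_2\le1$, and all permitted errors.
The following proof is a resisting-oracle argument in the sense of \cite{NY}.

\begin{theorem}\label{th:lower}
Let $K\ge1$, $k\ge1$, $n\ge3k$, and $\varepsilon\le1/(32K^2\sqrt{k})$.
For every $K$-accurate scheme there is a run with orthonormal $\bm{q}_0,\dots,\bm{q}_{k-1}$ and $|\alpha_i|=1/\sqrt{k}$ in which it uses at least $k+\lfloor\sqrt{k}/(3K)\rfloor$ products.
\end{theorem}

\begin{proof}
Answer every product by $\bm{w}/2$, which is exact for $A=I_n/2$.
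Choose each $\bm{q}_i$ orthogonal to all earlier vectors $\bm{q}_j$ and $\bm{w}$.
This is possible unless $2k$ products have already been used, in which case the claim holds for any continuation.

Call $\bm{\nu}\in\mathbb{R}^n$ \emph{invisible} at a given moment if $\|\bm{\nu}\|\le1/(4\varepsilon)$ and $|\bm{\nu}^\top\bm{w}|\le\|\bm{w}\|$ for all products made so far.
Then both matrices $A_\pm=I_n/2\pm\varepsilon\bm{e}_1\bm{\nu}^\top$ are nonsingular, satisfy $\|\,|A_\pm|\,\|_2\le3/4$, and are consistent with the answers.
The same output must be accurate for both.
As $\|\bm{x}_{i+1}\|\le1$, it follows that
\begin{align}
|\bm{\nu}^\top\bm{q}_i|\le K,\qquad |\bm{\nu}^\top\bm{x}_{i+1}|\le2K \label{eq:invisible}
\end{align}
for every $\bm{\nu}$ that is invisible when $\bm{v}_i$, respectively $\bm{r}_{i+1}$, is returned.
The vector $2K\bm{q}_i$ is invisible at the start of step $i$ and violates the first bound.
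Hence, before returning $\bm{v}_i$, the scheme makes a product with $|\bm{q}_i^\top\bm{w}|>\|\bm{w}\|/(2K)$.

Divide the steps into consecutive groups of $J:=\lfloor2K\sqrt{k}\rfloor+1\le3K\sqrt{k}$.
It suffices to choose the signs of the $\alpha_i$ so that every complete group contains a step with at least two products.
Begin a group with $\bm{\nu}=\bm{0}$.
As long as each step uses only one product, we maintain an invisible vector $\bm{\nu}=\sum_jc_j\bm{q}_j$, summed over the completed steps of the group, with
\begin{align*}
|c_j|\ge1,\qquad \alpha_j=\operatorname{sign}(c_j)/\sqrt{k},\qquad \sum_j|c_j|\le2K\sqrt{k}.
\end{align*}
Suppose that in step $i$ a single product, with $\|\bm{w}\|=1$ after scaling, precedes the return of $\bm{v}_i$.
The numbers $c$ with $|\bm{\nu}^\top\bm{w}+c\,\bm{q}_i^\top\bm{w}|\le1$ form an interval of length at least two.
Choose an endpoint $c_i$ with $|c_i|\ge1$, and give $\alpha_i$ its sign.
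Since $|c_i|\le2K(1+\|\bm{\nu}\|)$, we have $\|\bm{\nu}+c_i\bm{q}_i\|\le8K^2\sqrt{k}\le1/(4\varepsilon)$.
Because $\bm{q}_i$ is orthogonal to the vectors of all earlier products, $\bm{\nu}+c_i\bm{q}_i$ is invisible.
If the step uses no further product, then \eqref{eq:invisible} gives
\begin{align*}
\sum_{j\le i}|c_j|=\sqrt{k}\,(\bm{\nu}+c_i\bm{q}_i)^\top\bm{x}_{i+1}\le2K\sqrt{k},
\end{align*}
and the construction continues.
It cannot continue for $J$ steps, because $|c_j|\ge1$ and $J>2K\sqrt{k}$.
\end{proof}

For such inputs and $a=1$, \eqref{eq:window} and $\phi_j\ge1$ show that Algorithm~\ref{alg:2} makes at most $2\sqrt{k}/\Lambda+O(k\uu)$ refreshes.
Its accuracy corresponds to $K=O(\Lambda)$ for $\varepsilon=\gamma_m$, so the leading term of this count has the same order as the lower bound.
Note also that $\bm{x}_k/\|\bm{x}_k\|$ is always invisible.
In this model, therefore, no number of products can guarantee a gap below $\varepsilon\|\bm{x}_k\|$, and the first term of \eqref{eq:gap1} has the best possible order.

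\section{Concluding remarks}\label{sec:conclusion}

Damping the residual gap in proportion to the relative step length replaces the bound of Theorem~\ref{th:old} by a columnwise bound that involves only the current approximation and the data.
It needs no additional product when the update is known in advance.
When the coefficient is determined afterwards, as in Bl-CIRS, it needs at most the number of products in \eqref{eq:count}.

Like Theorem~\ref{th:old}, our results do not assert that the recursively updated residuals of a given solver converge.
They show that the local errors keep their usual form, with larger constants, and that a small updated residual certifies a small backward error.
We have not optimized the constants or carried out computer experiments.
The effect of the damping on iteration counts and the best choice of $\Lambda$ remain to be examined.

\appendix

\section{A componentwise version}

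The damping can also be applied row by row, at a cost of $O(mn)$ operations per column and step.
For row $i$, put
\begin{align*}
\phi:=(|A||\bm{x}_k|+|\bm{b}|)_i,\qquad \ell:=(|A||\bm{p}_k|+|\bm{r}_k|)_i+2\uu\phi.
\end{align*}
Choose $\theta$ admissible for these numbers, with $\theta:=1$ if $\phi=0$.
Then evaluate the $i$th entry of the second form of \eqref{eq:damped} with this weight.
The approximation is updated as in Algorithm~\ref{alg:1}.

\begin{theorem}
Under the assumptions of Theorem~\ref{th:main1}, the rowwise scheme satisfies, for all $k\ge0$,
\begin{align*}
|G_{R_k}|&\le2\gamma_{m+5}(|A||X_k|+|B|),\\
|F_k|&\le21\gamma_{m+4}\bigl(|A||\tilde P_k|+|R_k|+2\uu(|A||X_k|+|B|)\bigr).
\end{align*}
\end{theorem}

\begin{proof}
Fix a column and a row $i$.
The bounds \eqref{eq:add1} and \eqref{eq:add2}, the bound for $\bm{\delta}_r$ in Lemma~\ref{lm:1}, and the estimate underlying \eqref{eq:explicit} are componentwise.
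Hence Lemma~\ref{lm:1} and \eqref{eq:explicit} hold with the above $\phi$ and $\ell$ when each norm on their left-hand sides is replaced by the modulus of the $i$th entry.
The proof of Theorem~\ref{th:main1} uses in addition only $|(A\bm{z})_i|\le\uu\phi$, $\theta\phi\le6\ell$, and the fact that $\theta=1$ or $\theta\phi\ge4\ell$.
All of these hold here, including when $\phi=0$.
\end{proof}

\section{A refinement for the unchanged recursion}

By Proposition~\ref{pr:example}, the dependence on the history cannot be removed for \eqref{eq:rec} itself.
Nevertheless, Theorem~\ref{th:old} can be made columnwise and independent of the orthonormalization process, with a smaller leading constant.

\begin{proposition}
Let $X_k$ and $R_k$ be computed by \eqref{eq:rec} from $X_0=O$ and $R_0=B$.
Suppose that every $\hQ_i$ has full column rank and spectral condition number at most $\chi$, where $\sqrt{s}\gamma_s\chi<1$.
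Then every column satisfies
\begin{align*}
\|\bm{g}_k\|\le\left(\frac{2\chi\sqrt{\min(m,s)}\,\gamma_{m+2s+1}}{1-\sqrt{s}\gamma_s\chi}+\uu\right)\|A\|\sum_{i=1}^k\|\bm{x}_i\|+\uu\sum_{i=1}^k\|\bm{r}_i\|.
\end{align*}
\end{proposition}

\begin{proof}
One step gives $\bm{x}^+=\bm{x}+\hQ\bm{\alpha}+\bm{\delta}_x$ and $\bm{r}^+=\bm{r}-A\hQ\bm{\alpha}+\bm{\delta}_r$, where
\begin{align*}
|\bm{\delta}_x|\le\gamma_s|\hQ||\bm{\alpha}|+\uu|\bm{x}^+|,\qquad
|\bm{\delta}_r|\le\gamma_{m+s}|A||\hQ||\bm{\alpha}|+\uu|\bm{r}^+|.
\end{align*}
Each entry of $|A||\hQ||\bm{\alpha}|$ involves at most $m$ rows of $\hQ$, and these form a matrix of Frobenius norm at most $\sqrt{\min(m,s)}\|\hQ\|_2$.
Applying the Cauchy--Schwarz inequality row by row, we obtain
\begin{align*}
\|\bm{g}^+-\bm{g}\|\le\sqrt{\min(m,s)}\,\gamma_{m+2s}\|A\|\|\hQ\|_2\|\bm{\alpha}\|+\uu\|A\|\|\bm{x}^+\|+\uu\|\bm{r}^+\|.
\end{align*}
Following the treatment of the coefficient in \cite[Appendix~A]{AIM24}, we estimate
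\begin{align*}
\|\hQ\|_2\|\bm{\alpha}\|\le\chi\|\hQ\bm{\alpha}\|\le\chi\left(\|\bm{x}\|+(1+\uu)\|\bm{x}^+\|+\sqrt{s}\gamma_s\|\hQ\|_2\|\bm{\alpha}\|\right).
\end{align*}
Solving for $\|\hQ\|_2\|\bm{\alpha}\|$, summing over the steps, and using $(1+\uu)\gamma_{m+2s}\le\gamma_{m+2s+1}$ proves the claim.
\end{proof}

For Givens rotations or Householder transformations, $\chi=1+O(\uu)$.
To first order, the coefficient $8\sqrt{s}(m+3s)\uu$ in \eqref{eq:old} is thus reduced to $2\sqrt{\min(m,s)}(m+2s+1)\uu$.

\end{document}
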